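# Zero-Error Capacity Region of Layered Packet Erasure Broadcast Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which rates the Layered Packet Erasure Broadcast Channel (LPE-BC) with Channel Output Feedback (COF) can *guarantee*, that is, deliver without error for every sequence of states from a given set. The receivers know the states. For any numbers of users and layers, any finite field, and any private and multicast messages, the zero-error capacity region is shown to equal that of a transmitter who knows all states in advance. The protocol is a polynomial division whose divisors are selected by the erasures.

Three further results concern private messages. First, if the states are the permutations of $(1,\dots,K)$, one packet per user arrives in each slot, and the field has at least $K$ elements, then the smallest possible deadline is exactly $K$ slots. Second, for i.i.d. states that are exchangeable, or in which some user always receives all layers, a necessary and sufficient condition is given for COF to attain the ordinary sum capacity of perfect state knowledge. Third, for the real scalar $K$-user Gaussian broadcast channel whose gains vary arbitrarily within a given set, the capacity region with feedback of outputs and gains is determined to within $2.5$ bits per user.

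## I. Introduction

A downlink transmitter usually learns the fading only after it has transmitted. The LPE-BC of Tse and Yates [2] is a high-SNR model of the fading Additive White Gaussian Noise Broadcast Channel (AWGN-BC) in which this difficulty can be studied without noise. The input is a list of packets, called layers, and each user receives a prefix whose length depends on the channel state. Li, Tuninetti, Devroye and Seferoglu [1] bounded the capacity and stability regions of this channel when COF reveals each state one slot late.

Those regions describe averages over the fading. We ask instead what can be promised for every fading sequence. A promised rate vector must be supportable in each state separately, by a transmitter that knows that state. Is this enough when the state may change in every slot and is never known in time?

With one layer the question is trivial, since a user that can be erased can be promised nothing. With parallel subchannels whose erasures are not nested, the answer is no (Example 3). For the LPE-BC the answer is yes, for any number of users.

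### A. Past Work

**Capacity results.** The LPE-BC without feedback was solved in [2]. Its region with perfect Channel State Information at the Transmitter (CSIT) appears in [3]. With COF and one layer, capacity was found for two users [4], and for three users and certain symmetric cases [5], [6]. Wang and Han [7] solved the two-receiver erasure channel with several inputs. For more users and several inputs, [1], [3] and [8] give outer bounds based on physical degradation. We know of no earlier exact result for three or more users that requires coding across layers with feedback.

**Zero-error and deadline results.** The point-to-point zero-error capacity with feedback is due to Shannon [9], and was extended to channels with state in [10]. Rates that a fading broadcast channel can sustain in every state were studied with perfect CSIT in [11]. Erasure broadcast with hard deadlines was considered in [12]. We are not aware of a zero-error treatment of the LPE-BC.

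**Techniques.** The use of stale states to cancel interference after the fact follows Maddah-Ali and Tse [13]. For two users, our protocol amounts to the known operation of premixing two fresh packets and repairing the mixture later [7], [14]. Representing data by polynomial residues is classical [15], as is Newton interpolation. The new step is to let the erasures choose the interpolation basis while the coefficients are being sent. The Gaussian scheme also uses binary expansion as in [2], and block-Markov refinement with backward decoding as in [16].

### B. Contributions

Throughout, the receivers know the states, as in [1]. Items 2–4 concern private messages.

1. **We determine the zero-error capacity region with COF for all $K$ and $Q$, all state sets and all multicast demands.** It equals the zero-error region with non-causal CSIT. Feedback can multiply the zero-error sum capacity by $K$.

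2. **We show that the delay of the protocol cannot be improved in general.** When the states are the permutations of $(1,\dots,K)$ and each user has one new packet per slot, no code meets a deadline shorter than $K$ slots. The protocol meets this deadline over any field of size at least $K$.

3. **We find when COF attains the perfect-CSIT sum capacity in the i.i.d. model of [1].** The condition is necessary for every state law. It is sufficient for a class that includes all exchangeable laws and all laws under which some user always receives every layer.

4. **We approximate the $K$-user real AWGN-BC with arbitrarily varying gains to within $2.5$ bits per user.** Here outputs and gains are fed back, and reliability is required for every gain sequence from a given set.

### C. Paper Organization

Section II gives the definitions. Sections III–VI present the four results in order. Section VII contains examples and Section VIII concludes. The longer proofs are in the Appendices.

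## II. System Model and Definitions

### A. Notation

- $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$.
- There are $K$ users and $Q$ layers. Sets of users are denoted by $A,B,D$.
- A packet is an element of a finite field $\mathbb F$, which may be $\mathrm{GF}(2)$. Rates and entropies are in packets, except for the Gaussian channel, where they are in bits.

### B. LPE-BC Model

In slot $t$ the transmitter sends $X_1(t),\dots,X_Q(t)\in\mathbb F$. Write $X^q(t)$ for the first $q$ of these packets. The state $N(t)=(N_1(t),\dots,N_K(t))$ lies in a nonempty set $\mathcal N\subseteq\{0,\dots,Q\}^K$, and user $k$ receives $Y_k(t)=X^{N_k(t)}(t)$.

The users in $A$ together receive $N_A:=\max_{k\in A}N_k$ layers, where $N_\emptyset=0$. Their outputs in slot $t$ are denoted by $Y_A(t)$, and those in slots $1,\dots,t$ by $Y_A^t$. Define

$$F(A):=\min_{N\in\mathcal N}\ \max_{k\in A}N_k .$$

The *ranked channel* has $Q=K$, and its states are the permutations of $(1,\dots,K)$. For this channel $F(A)=|A|$.

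### C. Definitions for Backlogged Traffic: Capacity Regions

For each nonempty $D\subseteq[K]$ there is a message $W_D$ of rate $R_D\ge0$, wanted by every user in $D$. For any vector indexed by these sets we write

$$R(A):=\sum_{D:\,D\cap A\ne\emptyset}R_D .$$

With *private messages* only singletons have positive rate, so $R(A)=\sum_{k\in A}R_k$.

In a code of length $n$, the input in slot $t$ is a function of the messages and of

- nothing else (no feedback),
- $N(1),\dots,N(t-1)$ (COF), or
- the whole sequence $\mathbf N=(N(1),\dots,N(n))$ (CSIT).

User $k$ decodes from $(Y_k^n,\mathbf N)$. A code is *zero-error* if all users decode correctly for all messages and all $\mathbf N\in\mathcal N^n$. The closures of the corresponding sets of achievable rates are $\mathcal C_0^{\rm no}\subseteq\mathcal C_0^{\rm COF}\subseteq\mathcal C_0^{\rm CSIT}$.

If the states are i.i.d., we take $\mathcal N$ to be the support of their law, and this is Shannon's notion of zero error. In that case $\mathcal C$ denotes the ordinary (vanishing-error) capacity region with COF and private messages, which is the region studied in [1].

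### D. Definitions for Streaming Traffic: Deadlines

At the start of every slot, $a_k$ new packets arrive for user $k$, where $a_k$ is a nonnegative integer. The encoder knows the packets that have arrived and the past states. It *meets deadline $d$* if every packet arriving in slot $t$ is decoded by the end of slot $t+d-1$, for all packet values and all state sequences from $\mathcal N$.

## III. Zero-Error Capacity Region

### A. Outer Bound

**Lemma 1.** Every $R\in\mathcal C_0^{\rm CSIT}$ satisfies $R(A)\le F(A)$ for all $A$.

*Proof.* Use in every slot a state that attains $F(A)$. The users in $A$ then have at most $|\mathbb F|^{nF(A)}$ joint outputs, from which they recover every $W_D$ with $D\cap A\neq\emptyset$. ∎

### B. Inner Bound

We first describe how one *batch* of messages is sent, leaving open which layers carry it.

*Description of the Division Protocol.* Let $W_D$ consist of $m_D$ packets, viewed as a polynomial in $\mathbb F[z]$ of degree less than $m_D$. Fix pairwise coprime monic polynomials $g_D$ of degree $m_D$, with $g_D=1$ if $m_D=0$. For $B\subseteq[K]$ let

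$$G_B:=\prod_{D:\,D\cap B\neq\emptyset}g_D,\qquad\text{so that }\deg G_B=m(B).$$

Fix a number of steps $s\ge m([K])$. By the Chinese remainder theorem there is a unique polynomial $P_s$ of degree less than $m([K])$ with $P_s\equiv W_D \pmod{g_D}$ for all $D$. For $i=s,s-1,\dots,1$, the transmitter does the following.

1. It sends $\xi_i$, the coefficient of $z^{i-1}$ in $P_i$.
2. It learns by feedback the set $B_i$ of users that missed $\xi_i$.
3. It sets $\phi_i:=z^{\,i-1-m(B_i)}G_{B_i}$ and $P_{i-1}:=P_i-\xi_i\phi_i$.

The last operation is defined provided that

$$m(B_i)\le i-1. \tag{1}$$

The packet $\xi_i$ is the quotient of $P_i$ by *every* monic polynomial of degree $i-1$. This is why it can be sent before the divisor $\phi_i$ is chosen.

**Lemma 2.** If (1) holds at every step, then every user decodes all of its messages.

*Proof.* Each $\phi_i$ is monic of degree $i-1$. By downward induction $\deg P_i<i$, so $P_0=0$ and $P_s=\sum_{i=1}^s\xi_i\phi_i$. Let $k\in D$. If $k\in B_i$, then $g_D$ divides $\phi_i$. Hence

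$$W_D\equiv\sum_{i:\,k\notin B_i}\xi_i\phi_i \pmod{g_D}.$$

User $k$ has received every $\xi_i$ in this sum, and it computes the $\phi_i$ from the states. ∎

**Theorem 1 (Zero-error capacity region).** For all $K$, $Q$, $\mathbb F$ and $\mathcal N$,

$$\mathcal C_0^{\rm COF}=\mathcal C_0^{\rm CSIT}=\Big\{R\ge0:\ R(A)\le\min_{N\in\mathcal N}\max_{k\in A}N_k\ \text{ for all }A\neq\emptyset\Big\}, \tag{2}$$

$$\mathcal C_0^{\rm no}=\Big\{R\ge0:\ R(A)\le\max_{k\in A}\min_{N\in\mathcal N}N_k\ \text{ for all }A\neq\emptyset\Big\}. \tag{3}$$

Thus feedback exchanges the maximum and the minimum.

*Proof.* Lemma 1 is the converse for (2). For achievability, let $R$ belong to the right side of (2), and put $m_D=\lfloor nR_D\rfloor$ and $s=nQ$. Then $s\ge m([K])$. The number of monic irreducible polynomials of degree $m$ over $\mathbb F$ tends to infinity with $m$. For large $n$ we can therefore take distinct irreducibles as the $g_D$ with $R_D>0$.

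Divide time into frames of $n$ slots and send $L$ batches. The steps $i$ of batch $b$ with $(q-1)n<i\le qn$ are performed on layer $q$ during frame $b+Q-q$, one per slot and in decreasing order. No two batches use the same layer in the same frame. Successive steps of a batch occupy successive slots, so the feedback arrives in time.

Suppose step $i$ is performed on layer $q$ in a slot with state $N$. Then $B_i=\{k:N_k\le q-1\}$, and

$$m(B_i)\le nR(B_i)\le nN_{B_i}\le n(q-1)\le i-1. \tag{4}$$

By Lemma 2 the code is zero-error. Its rates are $L\lfloor nR_D\rfloor/((L+Q-1)n)$, which tend to $R_D$ as $n,L\to\infty$.

For (3), let $\nu_k=\min_{N\in\mathcal N}N_k$. Without feedback the input does not depend on the states. User $k$ must decode under a constant state with $N_k=\nu_k$, so its messages are a function of the first $\nu_k$ layers. Counting as in Lemma 1 gives $R(A)\le\max_{k\in A}\nu_k$. Conversely, the code above for the single state $\nu$ needs no feedback. It works on $\mathcal N$ because user $k$ can discard the layers beyond $\nu_k$. ∎

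The code depends on $R$ but not on $\mathcal N$. This gives a statement for arbitrary fading.

**Corollary 1.** For i.i.d. states and any vector $R$ of private rates, let $p$ be the probability that $R(A)\le N_A$ for all $A$. Then $pR\in\mathcal C$.

*Proof.* All terminals ignore any slot whose state violates one of these inequalities, and the transmitter repeats that slot's input. The other slots satisfy (4), and their fraction tends to $p$ by the law of large numbers. ∎

## IV. Stability and Deadlines

The service offered by the protocol does not depend on the states, which makes its queueing behavior simple. Suppose private packets arrive i.i.d. over slots, with means satisfying $\lambda(A)<F(A)$ for all $A\ne\emptyset$. Choose $R\in\mathcal C_0^{\rm COF}$ with $R_k>\lambda_k$ for all $k$.

In each frame, a new batch takes up to $\lfloor nR_k\rfloor-O(\log n)$ packets from queue $k$, and uses the remaining symbols to say how many it took. For large $n$, the queue lengths at frame boundaries obey Lindley recursions with negative drift. They therefore converge in distribution [17], whatever the state sequence. Each packet is decoded within $Q$ frames of leaving its queue.

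With regular arrivals, frames of one slot suffice.

**Theorem 2 (Deadlines).**

(a) If $a(A)\le F(A)$ for all $A$ and $|\mathbb F|\ge a([K])$, then deadline $a([K])$ can be met.

(b) On the ranked channel with $a_1=\dots=a_K=1$, no code, linear or not, meets a deadline smaller than $K$. Hence the minimum deadline is exactly $K$ when $|\mathbb F|\ge K$.

For (a), take $s=a([K])\le Q$ and let $g_{\{k\}}$ be a product of $a_k$ monic linear factors, with all $s$ factors distinct. The packets arriving in slot $t$ form a batch, whose step $i$ uses layer $i$ in slot $t+s-i$. Then (4) holds with $n=1$. Part (b) is proved in Appendix B.

## V. Optimality Conditions

We return to the model of [1], with i.i.d. states, private messages and vanishing error. Let

$$M:=N_{[K]},\qquad p_q(A):=\Pr[N_A\ge q],\qquad c_q:=\Pr[M\ge q].$$

Layers that nobody ever receives are deleted, so $c_q>0$. The sum capacity with CSIT is $\mathbb E[M]=\sum_qc_q$ [3, Theorem 2]. It is attained by serving the currently strongest user, whom a transmitter with COF cannot identify.

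Say that $A$ *covers* layer $q$ if $p_q(A)=c_q$. This means that whenever the layer is received at all, it is received by a member of $A$. Let $\mathcal L(A)$ be the set of layers covered by $A$, and let

$$f(A):=\sum_{q\in\mathcal L(A)}c_q .$$

**Theorem 3.**

(a) For every state law, if $R\in\mathcal C$ and $R([K])=\mathbb E[M]$, then $R(A)\le f(A)$ for all $A$.

(b) If the sets $\mathcal L(A)$, $A\subseteq[K]$, are totally ordered by inclusion, then every $R\ge 0$ with $R(A)\le f(A)$ for all $A$ belongs to $\mathcal C$.

The proof is in Appendix C. Under the hypothesis of (b), the theorem describes exactly the part of $\mathcal C$ on which the sum rate is $\mathbb E[M]$.

**Corollary 2.**

(C1) If $M=Q$ almost surely, then the sum capacity with COF equals $Q$ if and only if some $R\ge0$ has $R([K])=Q$ and $R(A)\le F(A)$ for all $A$. In that case it is also the zero-error sum capacity.

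(C2) If $N_1,\dots,N_K$ are exchangeable, then the sum capacity with COF equals $\mathbb E[M]$ if and only if $f([j])\ge\frac jK\,\mathbb E[M]$ for all $j\in[K]$.

*Proof.* In (C1), $\mathcal L(A)=[F(A)]$ and $f=F$, so Theorems 1 and 3 apply. In (C2), $\mathcal L(A)$ depends only on $|A|$ and grows with it. For necessity, average (a) over all sets of size $j$. For sufficiency, apply (b) to $R_k=\mathbb E[M]/K$. ∎

*Intuition:* At sum rate $\mathbb E[M]$, no received packet can be wasted. A group of users can then count only on the layers it covers. When these sets of layers are nested, the protocol lets all groups count on them simultaneously.

## VI. The Fading AWGN-BC

Consider the real channel

$$Y_k(t)=h_k(t)X(t)+Z_k(t),$$

where the $Z_k(t)$ are independent standard Gaussians and the expected average input power is at most one. The gain vectors $h(t)$ lie in an arbitrary nonempty set $\mathcal H\subseteq[0,\infty)^K$ and are known to the receivers. Here COF gives the transmitter the past outputs and the past gains.

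A vector of private rates is achievable if the average error probability tends to zero uniformly over gain sequences. Define

$$\Gamma(A):=\inf_{h\in\mathcal H}\ \tfrac12\log_2\Big(1+\max_{k\in A}h_k^2\Big).$$

**Theorem 4 (Constant gap).** Even with both COF and non-causal knowledge of the gains, every achievable $R$ satisfies

$$R(A)\le\Gamma(A)+\tfrac12\log_2|A|\quad\text{for all }A\ne\emptyset. \tag{5}$$

If $R\ge0$ satisfies (5), then the rates $[R_k-2.5]^+$, $k\in[K]$, are achievable with COF alone.

The gap does not depend on $K$ or $\mathcal H$. The proof, in Appendix D, runs the protocol on the binary digits of the input. It relies on the validity of Theorem 1 over $\mathrm{GF}(2)$.

## VII. Numerical Evaluations

### A. Example 1 (the ranked channel)

Let $K=3$ and $g_{\{k\}}=z-\alpha_k$, with distinct $\alpha_k$. Then $P_3$ is the polynomial of degree at most two whose value at $\alpha_k$ is the packet of user $k$. Suppose that $\xi_3$, sent on layer 3, reaches only user 1. Suppose that in the next slot $\xi_2$, sent on layer 2, reaches only users 2 and 3. Everyone then receives $\xi_1$ on layer 1, and

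$$P_3(z)=\xi_3(z-\alpha_2)(z-\alpha_3)+\xi_2(z-\alpha_1)+\xi_1 .$$

At each user's point, the coefficient it missed is multiplied by zero.

The table gives sum rates when the states are i.i.d. and uniform. Only the first and last rows are zero-error rates.

| Setting | $K=2$ | $K=3$ |
|---|---|---|
| No feedback, zero error, from (3) | $1$ | $1$ |
| No feedback [2] | $3/2$ | $2$ |
| COF, layers coded separately [4]–[6] | $5/3$ | $185/77\approx2.40$ |
| COF, two-phase protocol of [1] | $7/4$ | not defined |
| Perfect CSIT [3] | $2$ | $3$ |
| COF, zero error, from (2) | $2$ | $3$ |

For general $K$, feedback raises the ordinary sum capacity from $(K+1)/2$ to $K$, and the zero-error sum capacity from $1$ to $K$. The latter factor is the largest possible on any LPE-BC, since (2) implies $R([K])\le\sum_k\nu_k\le K\max_k\nu_k$.

### B. Example 2 (other exchangeable laws)

Let $N$ be a uniformly random permutation of a fixed profile $n_1\le\dots\le n_K=Q$. Then $F(A)=n_{|A|}$, and the zero-error sum capacity with COF is $K\min_j n_j/j$. The ordinary sum capacity equals $Q$ if and only if $n_j\ge jQ/K$ for every $j$.

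Next, let $N$ be a uniformly random ranked state with probability $\alpha>0$, the all-one state with probability $\beta$, and the all-zero state with probability $1-\alpha-\beta>0$. No positive rate can be guaranteed. However, $f([j])=\beta+j\alpha$, so by (C2) the ordinary sum capacity with COF is $\beta+K\alpha$.

### C. Example 3 (erasures that are not nested)

Suppose each slot carries two packets and each of two users receives a different one, with the state deciding which. With CSIT, the pair $(1,1)$ is achievable with zero error.

Now take any zero-error code with COF, and draw the states i.i.d. and uniformly. Each packet is equally likely to reach user 1. The argument of [13] gives

$$H(Y_1(t)\mid W_1,Y_1^{t-1},\mathbf N)\ge\tfrac12H(X_1(t),X_2(t)\mid W_1,Y_{[2]}^{t-1},\mathbf N).$$

Summing over $t$ yields $H(Y_1^n\mid W_1,\mathbf N)\ge nR_2/2$. Hence $R_1+R_2/2\le1$, which excludes $(1,1)$. Theorem 1 therefore does not extend to general multi-input erasure channels.

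## VIII. Conclusions

On the LPE-BC, any rate vector that is supportable in each state separately can be guaranteed with COF, however the states follow one another. The same protocol has optimal delay on the fully loaded ranked channel. It also gives exact ordinary sum capacities for any number of users, and a constant-gap result for the AWGN-BC under worst-case fading.

These results do not give the whole region $\mathcal C$ for $K\ge3$, and Theorem 4 does not approximate the ergodic capacity region. It also remains to decide when the condition in Theorem 3(a) is sufficient if the sets $\mathcal L(A)$ are not nested.

## Appendix A: An Entropy Inequality

### A. Aim

Appendices B and C use the two-group case of the degraded-channel bound of [1]. We derive it in a form that keeps track of individual slots.

### B. Statement and Proof

Let the states be i.i.d. and independent of the private messages, and let the encoder use COF for $n$ slots. Fix $A$, and in Appendices A–C let $W_A$ denote all the private data of the users in $A$. Define

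$$e_q(t):=H\big(X_q(t)\mid X^{q-1}(t),W_A,Y_A^{t-1},\mathbf N\big),\qquad u_q:=\sum_{t=1}^n(1-e_q(t))\in[0,n].$$

**Lemma 3.**

$$I(W_A;Y_A^n\mid\mathbf N)\le\sum_qp_q(A)\,u_q,\qquad H(Y_{[K]}^n\mid W_A,\mathbf N)\le\sum_qc_q\,(n-u_q).$$

*Proof.* Let $B\supseteq A$. The variables $X^Q(t)$, $W_A$ and $Y_B^{t-1}$ are functions of the messages and the past states. The current and future states are independent of these. Averaging over $N_B(t)$ and using the chain rule,

$$H(Y_B(t)\mid W_A,Y_B^{t-1},\mathbf N)=\sum_qp_q(B)\,H\big(X_q(t)\mid X^{q-1}(t),W_A,Y_B^{t-1},\mathbf N\big).$$

For $B=A$ the right side is $\sum_qp_q(A)e_q(t)$. Summing over $t$ and using $H(Y_A^n\mid\mathbf N)\le n\sum_qp_q(A)$ gives the first inequality. For $B=[K]$ the right side is at most $\sum_qc_qe_q(t)$, because conditioning reduces entropy. This gives the second. ∎

## Appendix B: Proof of Theorem 2(b)

### A. Aim

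Let $K\ge2$ and suppose that deadline $K-1$ is met. Draw all packets and states independently and uniformly. We first show that any $m$ users can nearly compute the first $m$ layers from their own data and past outputs. We then deduce that, while the state stays fixed, new packets can move down only one layer per slot.

### B. The First $m$ Layers

Let $|A|=m$, where $1\le m<K$. On the ranked channel $c_q=1$ for all $q$, and $p_q(A)=1$ for $q\le m$. For $q>m$,

$$1-p_q(A)\ge\Pr[N_A=m]=\tbinom Km^{-1}\ge2^{-K}.$$

All packets from the first $n-K$ slots are decoded by slot $n$. Lemma 3 therefore gives

$$m(n-K)\le\sum_qp_q(A)u_q,\qquad (K-m)(n-K)\le Kn-\sum_qu_q .$$

Adding these shows that $\sum_q(1-p_q(A))u_q\le K^2$, so $\sum_{q>m}u_q\le2^KK^2$. The first inequality then gives

$$\sum_{t=1}^n\sum_{q\le m}e_q(t)=mn-\sum_{q\le m}u_q\le(1+2^K)K^2 .$$

The value of $e_q(t)$ does not depend on $n\ge t$, since later packets and states are independent of everything up to slot $t$. The series thus converges, and its terms satisfy

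$$\varepsilon_A(t):=H\big(X^{|A|}(t)\mid W_A,Y_A^{t-1},\mathbf N\big)\longrightarrow0\quad\text{as }t\to\infty. \tag{6}$$

### C. Propagation of New Packets

Fix a slot $\tau$ and take $n=\tau+K$. Let $V_k$ be the packet of user $k$ that arrives in slot $\tau$, and let $\Omega$ collect the packets of all other slots.

Let $E$ be the event that $N(t)=(1,2,\dots,K)$ for $\tau\le t\le\tau+K-2$. Its probability is positive and does not depend on $\tau$. Write $H'$ and $I'$ for entropy and information conditioned on $\mathbf N$ and on the event $E$. Since $E$ is determined by $\mathbf N$, we have $H'(\cdot\mid\cdot)\le H(\cdot\mid\cdot,\mathbf N)/\Pr[E]$.

We claim that, as $\tau\to\infty$,

$$\eta_j:=H'\big(X^{K-1-j}(\tau+j)\mid\Omega\big)\longrightarrow0,\qquad j=0,\dots,K-2. \tag{7}$$

Assume this for all indices below $j$. Put $r=K-j$ and $T=X^{r-1}(\tau+j)$, and take any $A\subset[r]$ with $|A|=r-1$.

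The outputs of $A$ before slot $\tau$ are functions of $(\Omega,\mathbf N)$. On $E$, in slot $\tau+i$ with $0\le i<j$, these users receive at most $r\le K-1-i$ layers. Hence $H'(Y_A^{\tau+j-1}\mid\Omega)\le\sum_{i<j}\eta_i$. Since $(\Omega,V_A)$ determines $W_A$, it follows from (6) that

$$H'(T\mid\Omega,V_A)\le\frac{\varepsilon_A(\tau+j)}{\Pr[E]}+\sum_{i<j}\eta_i\longrightarrow0 .$$

Every $k\in[K]$ lies outside some such $A$, so $H'(T\mid\Omega,V_{[K]\setminus\{k\}})\to0$ for every $k$. The $V_k$ are independent given $(\Omega,\mathbf N)$, and together with $(\Omega,\mathbf N)$ they determine $T$. Therefore

$$\eta_j=\sum_kI'(T;V_k\mid\Omega,V_{[k-1]})\le\sum_kI'(T;V_k\mid\Omega,V_{[K]\setminus\{k\}})=\sum_kH'(T\mid\Omega,V_{[K]\setminus\{k\}})\longrightarrow0 .$$

This proves (7).

On $E$, user 1 receives only layer 1 in slots $\tau,\dots,\tau+K-2$, and by then it must have decoded $V_1$. Thus $1=H'(V_1\mid\Omega)\le\sum_{j=0}^{K-2}\eta_j$, which contradicts (7). ∎

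## Appendix C: Proof of Theorem 3

### A. Proof of (a)

Fix $A$. Apply Lemma 3 and Fano's inequality to a sequence of codes, and pass to a subsequence along which each $u_q/n$ converges. For every $R\in\mathcal C$ this gives $v\in[0,1]^Q$ with

$$R(A)\le\sum_qp_q(A)v_q,\qquad R([K]\setminus A)\le\sum_qc_q(1-v_q).$$

If $R([K])=\sum_qc_q$, adding the two inequalities gives $\sum_q(c_q-p_q(A))v_q\le0$. So $v_q=0$ for $q\notin\mathcal L(A)$, and the first inequality gives $R(A)\le f(A)$. ∎

### B. Proof of (b)

Order the layers as $\pi(1),\dots,\pi(Q)$ so that every $\mathcal L(A)$ is an initial segment. Put

$$m_k=\lfloor nR_k\rfloor,\qquad \ell_j=\lceil nc_{\pi(j)}\rceil,\qquad s_j=\ell_1+\dots+\ell_j,$$

with $s_0=0$. Run the division protocol with $s=s_Q\ge nf([K])\ge m([K])$ steps, choosing the moduli as in Theorem 1.

Send $L$ batches, using frames of $\lceil(1+\delta)n\rceil$ slots, where $\delta>0$. The steps $s_{j-1}<i\le s_j$ of batch $b$ use layer $\pi(j)$ in frame $b+Q-j$. Each $\xi_i$ is repeated until some user receives it, and $B_i$ is the set of users that miss it in that slot.

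The state of that slot has positive probability and satisfies $N_{B_i}<\pi(j)\le M$. Hence $B_i$ does not cover $\pi(j)$, so $\mathcal L(B_i)\subseteq\{\pi(1),\dots,\pi(j-1)\}$. Consequently

$$m(B_i)\le nf(B_i)\le s_{j-1}\le i-1,$$

which is (1).

By Lemma 2, an error can occur only if, for some $j$, some frame has fewer than $\ell_j$ slots with $M\ge\pi(j)$. For fixed $L$ and $\delta$, the probability of this tends to zero as $n\to\infty$. Letting $L\to\infty$ and $\delta\to0$ gives $R\in\mathcal C$. ∎

## Appendix D: Proof of Theorem 4

### A. Aim

We emulate a binary LPE-BC. Each user can estimate its layers up to a list of bounded rate. The transmitter learns this list through COF and identifies the correct entry in the next block.

### B. Outer Bound

Hold the gains fixed at some $h\in\mathcal H$ and let the users in $A$ cooperate. Feedback does not increase the capacity of the resulting memoryless point-to-point channel, so

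$$R(A)\le\tfrac12\log_2\Big(1+\sum_{k\in A}h_k^2\Big)\le\tfrac12\log_2\Big(1+\max_{k\in A}h_k^2\Big)+\tfrac12\log_2|A| .$$

Taking the infimum over $h$ gives (5).

### C. The Emulated Channel

Let $R$ satisfy (5). Discard the users with $R_k\le2.5$, and let $[K]$ now denote the remaining users, assuming there are any. By (5) for singletons, $h_k^2>31$ for all $k$ and all $h\in\mathcal H$. Define

$$Q=\lceil\Gamma([K])\rceil,\qquad N_k(h)=\min\Big\{Q,\ \big\lceil\tfrac12\log_2(1+h_k^2)\big\rceil\Big\}.$$

The binary LPE-BC with state set $\{N(h):h\in\mathcal H\}$ has $F(A)\ge\Gamma(A)$. Since $\frac12\log_2x<0.27x$ for all $x>0$, the rates $R_k-0.27$ satisfy the inequalities in (2). By Theorem 1 there are zero-error codes with COF, of arbitrarily large length $n$, that carry at least $n(R_k-0.271)$ bits to user $k$.

In each slot, map the layer bits $x_1,\dots,x_Q$ of such a code to $U=\sum_qx_q2^{-q}$, and send $X=2U-1\in[-1,1]$. The LPE-BC output of user $k$ is the $N_k$-digit binary expansion of the integer $J=\lfloor2^{N_k}U\rfloor$. The user computes

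$$\hat J:=2^{N_k-1}\Big(\frac{Y_k}{h_k}+1\Big)-\frac12=J+\theta+\sigma Z_k,$$

where

$$|\theta|\le\frac12,\qquad \sigma^2=\frac{4^{N_k-1}}{h_k^2}<\frac{1+h_k^2}{h_k^2}<\frac{32}{31}.$$

### D. The List

Over a block of $n$ slots,

$$\|\hat J^n-J^n\|^2\le\frac n4+2\sum_t\theta(t)\sigma(t)Z_k(t)+\frac{32}{31}\sum_tZ_k(t)^2 .$$

For a fixed gain sequence, $\theta(t)\sigma(t)$ is bounded and depends only on the messages and the earlier noise. The middle sum therefore has mean zero and variance $O(n)$.

Let $\rho=1.283$, which exceeds $\frac14+\frac{32}{31}$. By Chebyshev's inequality, $J^n$ belongs to

$$\Lambda:=\{j\in\mathbb Z^n:\ \|j-\hat J^n\|^2\le n\rho\}$$

with probability $1-O(1/n)$, uniformly over gain sequences.

The indicator of $\Lambda$ is at most $\exp\big((n\rho-\|j-\hat J^n\|^2)/(2\rho)\big)$. Summing this bound and applying Poisson summation in each coordinate,

$$|\Lambda|\le e^{n/2}\prod_{t=1}^n\sum_{j\in\mathbb Z}e^{-(j-\hat J(t))^2/(2\rho)}\le\Big[\sqrt{2\pi e\rho}\,\Big(1+2\sum_{i\ge1}e^{-2\pi^2\rho i^2}\Big)\Big]^n\le2^{2.227n}.$$

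The last step uses $\frac12\log_2(2\pi e\rho)<2.2269$, and the fact that the sum over $i$ is below $10^{-10}$.

### E. Block-Markov Coding

Send $L$ blocks. After each block the transmitter knows, through COF, the list $\Lambda$ of every user. It places the index of $J^n$ in $\Lambda$ in that user's message for the next block, using $\lceil2.227n\rceil$ bits. If $J^n\notin\Lambda$ it uses an arbitrary index. At least $n(R_k-2.498)-1$ bits per block remain for new data.

The indices for the last block are sent by time division, with inputs $\pm1$ and sign detection. Since $h_k^2>31$, the bit errors are independent and have probability below $0.01$. A binary code of positive rate and relative distance $0.1$ corrects them with probability tending to one. This phase takes at most $\kappa n$ slots, where $\kappa$ does not depend on $n$ or $L$.

Each user decodes backward. The index for block $b$ gives its exact LPE-BC output in that block. The zero-error decoder then returns the data of block $b$ and the index for block $b-1$.

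For fixed $L$, the error probability tends to zero as $n\to\infty$, uniformly over gain sequences. The limiting rate of user $k$ is at least $(R_k-2.498)L/(L+\kappa)$, which exceeds $R_k-2.5$ for large $L$. ∎
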